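\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\urho}{\underline{\rho}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{Honest Adaptive Inference for Treatment Effects\\
in Random Design Binary Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct honest $L^2$ confidence balls for the conditional average
treatment effect, with binary treatment, binary outcome and covariates in
$[0,1]^d$. The design density, propensity score and control regression are
unknown and share an unknown H\"older exponent $s\ge s_0$. The effect has an
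unknown exponent $t\ge t_0$. We assume a known H\"older radius and known lower
bounds on the overlap and the design density. A single ball, honest over the
largest class, attains an explicit diameter simultaneously over any compact
range of $(s,t)$. This diameter is optimal up to constants, except possibly
when both $2s_0<t_0<d/4$ and $s_0<s<2s_0$. Two consequences hold without
exception. For $s=s_0$, adaptation in $t$ is possible exactly on an interval
$[t_0,\bar t]$, where $\bar t/t_0$ lies in $[2,3)$ and can be arbitrarily close
to three. For $t=t_0$, adaptation to every $s$ is possible if and only if
$s_0\ge dt_0/(4t_0+4d)$. We also give an estimator that adapts to both
exponents, in probability, with no logarithmic loss.
\end{abstract}

Observational studies in epidemiology record covariates $X$, a binary
treatment $A$ and a binary outcome $Y$ in order to learn how the benefit of
treatment varies between individuals. Binary regressions such as the
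propensity score enter these studies as intermediate steps. Their errors pass
into the estimated effect as bias, and the size of that bias depends on
smoothness that the analyst does not know. In this paper we ask how small an
honest confidence set for the effect can be in these circumstances.

We observe $n$ independent copies of $(X,A,Y)\in[0,1]^d\times\{0,1\}^2$, where
\begin{equation}\label{eq:model}
X\sim g,\qquad \Prob(A=1\mid X)=\pi(X),\qquad
\Prob(Y=1\mid X,A)=\mu(X)+A\,\tau(X).
\end{equation}
In the absence of unmeasured confounding, $\tau$ is the conditional average
treatment effect. We treat $g,\pi,\mu$ as nuisance functions of smoothness $s$,
and write $t$ for the smoothness of $\tau$.

For a single regression function or density, an $L^2$ ball that is honest at
smoothness $t_0$ can adapt up to smoothness $2t_0$ and no further (Juditsky and
Lambert-Lacroix, 2003; Cai and Low, 2006; Robins and van der Vaart, 2006; Bull
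and Nickl, 2013). Motivated by propensity scores, Mukherjee and Sen (2018)
carried this theory to binary regression with an unknown, sufficiently smooth
design density. They asked how rough this nuisance function must be before the
theory changes. Aronow and Lopatto (2026) showed that, for confidence sets, it
never changes as long as the design density is bounded above and below.

In model \eqref{eq:model}, rough nuisance functions do matter. Kennedy,
Balakrishnan, Robins and Wasserman (2024) found the pointwise minimax rate for
$\tau$ with known smoothness, under conditions on the design. Liu and Neykov
(2026) study global losses, and Hou and Li (2026) study the role of design
smoothness. Robins, Li, Tchetgen and van der Vaart (2008) proposed confidence
sets for treatment effect functions based on higher order influence functions.
Liu, Mukherjee and Robins (2020) used related statistics to test the bias of
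estimators of scalar functionals. We know of no earlier determination of the
optimal size of honest adaptive confidence sets for $\tau$.

Our main results are as follows.
\begin{enumerate}[(a)]
\item We give an estimator of $\tau$ that attains the minimax $L^2$ rate in
probability, simultaneously over a compact range of $(s,t)$
(Theorem \ref{thm:est}).
\item We study the test of $\tau=0$ with $s$-smooth nuisance functions against
alternatives whose nuisance functions are only $s_0$-smooth. We find the
minimax separation rate outside the parameter region \eqref{eq:exc}
(Theorem \ref{thm:test}). One of its three regimes comes from confounding
concentrated on a small part of the covariate space.
\item We construct an honest ball whose diameter is the larger of the
estimation and separation rates. Outside \eqref{eq:exc} this is optimal
(Theorem \ref{thm:conf}).
\item For all $s_0,t_0>0$, we find the exact range of adaptation in $t$ when $s$
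is fixed, and in $s$ when $t$ is fixed (Corollary \ref{cor:range}).
\end{enumerate}

\subsection*{Notation}
The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of
$L^2[0,1]^d$ unless indicated otherwise, and $\diam$ is the $L^2$ diameter.
Let $\|f\|_{C^s}$ be the maximum of the supremum norms of the derivatives of $f$
of order at most $\lceil s\rceil-1$ and the
$(s-\lceil s\rceil+1)$-H\"older constants of those of top order. We set
$H^s(M)=\{f:\sup_{0<s'\le s}\|f\|_{C^{s'}}\le M\}$. The supremum gives an
equivalent norm and makes the balls nested. We write $a\lesssim b$ for
$a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants, and the meaning of
``large $n$'', depend only on $d$, the parameters of the function classes and
the error level.

\subsection*{Organization}
Section \ref{sec:main} states the results. Section \ref{sec:model} explains
the choice of model, and Section \ref{sec:disc} discusses what remains open.
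The proofs are in Section \ref{sec:tech}, with two technical lemmas proved in
the appendix.

\section{Main Results}\label{sec:main}
Fix known constants $M\ge2$ and $0<\kappa\le1/4$. Let $\Par(s,t)$ be the set of
laws \eqref{eq:model} such that
\[
g,\pi,\mu\in H^s(M),\qquad \tau\in H^t(M),\qquad g\ge\kappa,\qquad
\kappa\le\pi\le1-\kappa .
\]
We adapt over a rectangle $\Theta=[s_0,s_1]\times[t_0,t_1]\subset(0,\infty)^2$.
The largest model is $\Par(s_0,t_0)$.

\subsection{Adaptive Estimation of the Effect}
Define
\[
\eps_n(s,t)=n^{-1/E(s,t)},\qquad
E(s,t)=\max\Big\{2+\frac dt,\ 1+\frac d{2t}+\frac d{4s}\Big\}.
\]

\begin{theorem}\label{thm:est}
Let $0<\alpha<1$.
\begin{enumerate}
\item There are an estimator $\hat\tau\in H^{t_0}(M)$ and a constant $C$ such
that, for large $n$ and all $(s,t)\in\Theta$,
\[
\sup_{P\in\Par(s,t)}\Prob_P\big(\|\hat\tau-\tau\|>C\eps_n(s,t)\big)\le\alpha .
\]
\item For each $(s,t)$ there is $c>0$ such that, for large $n$,
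\[
\inf_{\tilde\tau}\sup_{P\in\Par(s,t)}
\Prob_P\big(\|\tilde\tau-\tau\|>c\,\eps_n(s,t)\big)\ge1-\alpha .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent $E(s,t)$ is the one found by Kennedy et al.\ (2024) for pointwise
loss. What Theorem \ref{thm:est} adds is adaptation to both $s$ and $t$. The
difficulty is that fine structure in the data may come either from a rough
effect or from rough confounding. We separate the two with the tests of
Theorem \ref{thm:test}.
\end{remark}

\subsection{Testing and Confidence Sets}
Put $t_*=\max(t_0,2s_0)$. For $s\ge s_0$ let
\begin{equation}\label{eq:D}
D_1=2+\frac d{2t_0},\qquad D_2=1+\frac d{4s_0},\qquad
D_3(s)=1+\frac{d\,(1+s_0/t_*)}{2(s+s_0)},
\end{equation}
and
\[
D(s)=\max\{D_1,D_2,D_3(s)\},\qquad \rho_n(s)=n^{-1/D(s)},\qquad
\urho_n=n^{-1/(D_1\vee D_2)} .
\]
We note that
\begin{equation}\label{eq:2s0}
D_3(2s_0)<D_1\vee D_2 .
\end{equation}
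Indeed, $D_3(2s_0)<D_2$ if $t_0>2s_0$, and $D_3(2s_0)=D_2<D_1$ otherwise. Thus
$\rho_n(s)=\urho_n$ for $s\ge2s_0$.

Our upper bounds hold for all parameter values. They are matched by lower
bounds except possibly when
\begin{equation}\label{eq:exc}
2s_0<t_0<d/4\qquad\text{and}\qquad s_0<s<2s_0 .
\end{equation}
Set $\rho_n^-(s)=\urho_n$ if \eqref{eq:exc} holds, and $\rho_n^-(s)=\rho_n(s)$
otherwise.

\begin{theorem}\label{thm:test}
Let $0<\alpha<1$.
\begin{enumerate}
\item There are a constant $C$ and tests $\Psi(h,\rho)\in\{0,1\}$, indexed by
$h\in H^{t_0}(M)$ and $\rho\in[\urho_n,1]$, with the following properties for
large $n$.
\begin{enumerate}[(i)]
\item If $s\ge s_0$, $P\in\Par(s,t_0)$ and $\rho\ge\rho_n(s)\vee\|\tau-h\|$,
then $\Prob_P(\Psi(h,\rho)=1)\le\alpha$.
\item If $P\in\Par(s_0,t_0)$, then
$\Prob_P(\Psi(h,\rho)=0)\le C\rho^2/\|\tau-h\|^2$.
\end{enumerate}
\item For each $s\ge s_0$ there is $c>0$ such that, for large $n$, the maximal
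errors of the two kinds add up to at least $1-\alpha$ for every test of
\begin{equation}\label{eq:H}
H_0:\ P\in\Par(s,t_0),\ \tau=0\qquad\text{vs.}\qquad
H_1:\ P\in\Par(s_0,t_0),\ \|\tau\|\ge c\rho_n^-(s).
\end{equation}
\end{enumerate}
\end{theorem}

The three exponents have different sources. The exponent $D_1$ gives the usual
signal detection rate (Ingster and Suslina, 2003). The exponent $D_2$ gives the
rate $n^{-4s_0/(4s_0+d)}$ known for scalar functionals (Robins, Tchetgen
Tchetgen, Li and van der Vaart, 2009). The exponent $D_3(s)$ involves both
nuisance classes. In the corresponding alternative, the nuisance functions are
as rough as $s_0$ permits on a subset of the covariate space. The subset is
just small enough for their total energy at that scale to equal that of an
$s$-smooth function.

For example, take $d=8$, $s_0=1/2$ and $t_0=2$. The separation rate improves
from $n^{-1/6}$ at $s=1/2$ to $n^{-1/5}$ at $s=3/4$, and then stays there. The
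signal detection rate is $n^{-1/4}$.

We call a random set $C_n\subset L^2$ \emph{honest} if, for large $n$,
\[
\inf_{P\in\Par(s_0,t_0)}\Prob_P(\tau\in C_n)\ge1-\alpha .
\]

\begin{theorem}\label{thm:conf}
Let $0<\alpha<1/3$.
\begin{enumerate}
\item There are an honest ball $C_n$ and a constant $C$ such that, for large
$n$ and all $(s,t)\in\Theta$,
\[
\sup_{P\in\Par(s,t)}\Prob_P\big(\diam C_n>C\{\eps_n(s,t)\vee\rho_n(s)\}\big)
\le\alpha .
\]
\item For each $(s,t)\in\Theta$ there is $c>0$ such that every honest set
satisfies, for large $n$,
\[
\sup_{P\in\Par(s,t)}\Prob_P\big(\diam C_n>c\{\eps_n(s,t)\vee\rho_n^-(s)\}\big)
>\alpha .
\]
\end{enumerate}
\end{theorem}

In particular, the bounds match on all of $\Theta$ if $t_0\ge d/4$ or
$t_0\le2s_0$. For $s\ge s_0$ and $t\ge t_0$, say that \emph{adaptation to
$(s,t)$ is possible} if some honest set has diameter $O(\eps_n(s,t))$ with
probability at least $1-\alpha$, uniformly over $\Par(s,t)$.

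\begin{corollary}\label{cor:range}
Let $0<\alpha<1/3$.
\begin{enumerate}
\item Adaptation to $(s,t)$ is possible if $E(s,t)\ge D(s)$. Outside
\eqref{eq:exc}, this condition is also necessary.
\item Adaptation to $(s_0,t)$ is possible if and only if $t\le\bar t$, where
$\bar t$ solves $E(s_0,\bar t)=D(s_0)$. Always $2t_0\le\bar t<3t_0$. If
$t_0\ge2s_0$, then $\bar t=2t_0$. If $t_0=4s_0/3$, then
$\bar t=t_0\max\{2,\,3/(1+6t_0/d)\}$.
\item Adaptation to $(s,t_0)$ is possible if and only if
\[
s_0\ge\frac{dt_0}{4t_0+4d}\qquad\text{or}\qquad
\frac1s\ge\frac1{s_0}-\frac2{t_0}.
\]
It is possible for every $s\ge s_0$ if and only if the first inequality holds.
\end{enumerate}
\end{corollary}

The regression rate $n^{-t_0/(2t_0+d)}$ is attainable in estimation when
$s\ge dt_0/(4t_0+2d)$. The threshold in part 3 is strictly smaller. A ball can
therefore be honest over nuisance classes in which this rate is unattainable,
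and still shrink at this rate when the nuisance functions are smooth enough.

\section{Choice of Model}\label{sec:model}
We measure the three nuisance functions on one smoothness scale because the
data reveal them through the products
\begin{equation}\label{eq:pu}
p_1=g\pi,\qquad p_0=g(1-\pi),\qquad u_1=p_1\mu,\qquad u_0=p_0\mu .
\end{equation}
For a candidate $h$, write $r=\tau-h$ and $u^h=u_1+p_1r$. Each function in
$\mathcal V_h=\{p_1,p_0,u_0,u^h\}$ has the form $g(x)\E(W\mid X=x)$ for a bounded
observable $W$. In order, these observables are $A$, $1-A$, $(1-A)Y$ and
$A(Y-h(X))$. Moreover,
\begin{equation}\label{eq:det}
u^hp_0-u_0p_1=p_0p_1\,r .
\end{equation}
Since $p_0p_1$ is bounded above and below, we never have to estimate this
weight or divide by it. Aronow and Lopatto (2026) use the positivity of a
weight in the same way for a single regression. The new task is to estimate
the products on the left of \eqref{eq:det}, and to bound the resulting bias
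from the data when $s$ is unknown.

The upper bounds use only the boundedness of $Y$. For binary $Y$, the
hypothesis $\tau=0$ says that $A$ and $Y$ are independent given $X$. Theorem
\ref{thm:test} is thus also a result on conditional independence testing, whose
minimax theory was studied by Neykov, Balakrishnan and Wasserman (2021). Here
the dependence may be smoother than the marginal regressions, and $d$ is
arbitrary.

\section{Discussion}\label{sec:disc}
We have not determined the separation rate throughout \eqref{eq:exc}. There it
lies between $\urho_n$ and $\rho_n(s)$, and we do not claim that the upper
bound is sharp. Our sparse alternative creates fine oscillations in
$\E(AY\mid X)$, and in this region they are not always negligible.

We have also not treated unequal exponents for $g$, $\pi$ and $\mu$. Our upper
bounds then apply with the smallest of the three, but need not be optimal. The
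work of Hou and Li (2026) on pointwise estimation suggests that a very rough
design can change the rates further. Finally, our thresholds depend on $M$ and
$\kappa$ and are not calibrated for practical use.

\section{Technical Details}\label{sec:tech}
\subsection{Piecewise Polynomials and Second Order Statistics}
Fix an integer $S\ge\max(2s_1,t_1)$. Consider the dyadic cubes of side $2^{-j}$.
Let $K_j$ and $\Pi_j$ be the orthogonal projections onto the functions that are
polynomial on each cube, of degree at most $S$ and $2S$ respectively. With
$K_{-1}=\Pi_{-1}=0$, write
\[
v_{[l]}=(K_l-K_{l-1})v,\qquad Q_k=I-K_k,\qquad \Delta_j=\Pi_j-\Pi_{j-1}.
\]
The projections are uniformly bounded on $L^\infty$. By Taylor's theorem, for
$v\in H^s(C)$ and $s\le S$,
\begin{equation}\label{eq:approx}
\|v_{[l]}\|_\infty+\|Q_lv\|_\infty+\|\Delta_lv\|_\infty+\|v-\Pi_lv\|_\infty
\lesssim2^{-ls}.
\end{equation}
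Doubling the degree ensures that
\begin{equation}\label{eq:orth}
\Delta_j\big(u_{[l]}v_{[l']}\big)=0\qquad\text{for }j>l\vee l' .
\end{equation}

As in the second order estimators of Robins et al.\ (2008), we replace a
product $up$ by
\[
B_k(u,p)=u\,K_kp+p\,K_ku-K_ku\,K_kp=up-Q_ku\,Q_kp .
\]
By \eqref{eq:det},
\begin{equation}\label{eq:G}
G_k(h):=B_k(u^h,p_0)-B_k(u_0,p_1)=p_0p_1r-e_k-b_k,
\end{equation}
where $e_k=Q_k(p_1r)\,Q_kp_0$ and
\begin{equation}\label{eq:b}
b_k=Q_ku_1\,Q_kp_0-Q_ku_0\,Q_kp_1
=\sum_{l,l'>k}\big(u_{1[l]}\,p_{0[l']}-u_{0[l]}\,p_{1[l']}\big).
\end{equation}
Under $\Par(s,t)$, the functions in \eqref{eq:pu} lie in $H^s(C)$. For $s\le S$,
\eqref{eq:approx} and \eqref{eq:orth} therefore give
\begin{equation}\label{eq:bias}
\|e_k\|\lesssim2^{-ks}\|r\|,\qquad \|b_k\|\lesssim2^{-2ks},\qquad
\|\Delta_jb_k\|\lesssim2^{-(j+k)s}.
\end{equation}

\begin{lemma}\label{lem:var}
Suppose that $2^{kd}\ge n$ and $\|h\|_\infty\lesssim1$. From a fixed fraction of
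the sample one can construct an unbiased estimator of
$\langle G_k(h),\varphi\rangle$ that is linear in $\varphi$, affine in $h$, and has
variance at most $C2^{kd}n^{-2}\|\varphi\|^2$. If $\varphi$ is supported on a
dyadic cube of level at most $k$, the estimator uses only the values of $h$ on
that cube.
\end{lemma}

The proof is in the appendix. We also need an elementary bound. Let $\hat v$
and $\hat v'$ be independent unbiased estimators of a vector $v$ in an
$m$-dimensional space, with covariances at most $\sigma I$. Expanding around
$v$ gives
\begin{equation}\label{eq:ip}
\E\langle\hat v,\hat v'\rangle=\|v\|^2,\qquad
\Var\langle\hat v,\hat v'\rangle\le2\sigma\|v\|^2+m\sigma^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:test}}
\subsubsection{Proof of Part 1}
The test has two components. The first estimates the norm of \eqref{eq:det},
using a different nuisance resolution $k(j)$ at each resolution $j$ of the
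effect. The second checks the energies of the functions in $\mathcal V_h$ level
by level, in the manner of Carpentier (2015).

By \eqref{eq:2s0}, we can fix $\bar s\in(s_0,2s_0)$ with
$D_3(\bar s)\le D_1\vee D_2$. Then $\rho_n(s)=\rho_n(s\wedge\bar s)$, so in (i) we
may assume that $s\le\bar s$. Fix also
\[
q\in(\bar s/s_0,\,2),\qquad \iota=\min\{s_0/2,\ s_0d/(4t_0)\}.
\]
Given $\rho$, define real numbers $l_0,l_*,j_*\ge0$ and an integer $J$ by
\[
2^{-2s_0l_0}=\rho,\qquad j_*=\frac{2s_0}{t_*}\,l_*,\qquad
2^{d(l_*+j_*/2)}=n^2\rho^2,\qquad
J=\Big\lceil\frac{\log_2(1/\rho)}{t_0}\Big\rceil .
\]
The assumption $\rho\ge\urho_n$ says that
\begin{equation}\label{eq:floor}
n\rho^2\ge\rho^{-d/(2t_0)},\qquad n\rho\ge2^{l_0d/2}.
\end{equation}
Similarly,
\begin{equation}\label{eq:third}
\rho\ge n^{-1/D_3(s)}\iff 2^{-(s+s_0)l_*}\le\rho .
\end{equation}

For $0\le j\le J$ let
\[
k(j)=\Big\lceil\max\Big\{\frac{\log_2n}{d},\ l_*-\frac{(j-j_*)_+}{q}\Big\}\Big\rceil,
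\qquad F=\sum_{j\le J}\Delta_jG_{k(j)}(h).
\]
By \eqref{eq:G},
\begin{equation}\label{eq:F}
F=\Pi_J(p_0p_1r)-\mathbf e-\mathbf b,\qquad
\mathbf e=\sum_{j\le J}\Delta_je_{k(j)},\qquad
\mathbf b=\sum_{j\le J}\Delta_jb_{k(j)} .
\end{equation}
Group the indices $j$ by the value of $k(j)$, which is nonincreasing in $j$.
Orthogonality and \eqref{eq:bias} give
\begin{equation}\label{eq:group}
\|\mathbf e\|^2\le\sum_{k\ge k(J)}\|e_k\|^2\lesssim n^{-2s_0/d}\|r\|^2,\qquad
\|\mathbf b\|^2\le\sum_{k\ge k(J)}\|b_k\|^2 .
\end{equation}

The energy thresholds are
\[
\theta_l=\rho\,2^{ls_0}w_l,\qquad
w_l=\begin{cases}
2^{(\bar s+s_0)(l_*-l)},& l\le l_*,\\
2^{-\iota(l-l_*)}+2^{-\iota|l-l_0|},& l>l_* .
\end{cases}
\]
For every $l\ge0$ we have $w_l\ge2^{-\iota l}$ and $w_l\ge2^{-\iota|l-l_0|}$.
Since $2^{-ls_0}=\rho2^{ls_0}2^{-2s_0(l-l_0)}$, it follows that
\begin{equation}\label{eq:theta}
\theta_l\ge\rho\,2^{ls_0/2}\quad\text{for all }l,\qquad
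\theta_l\ge2^{-ls_0}\quad\text{for }l>l_0 .
\end{equation}

Split the sample in half. On each half, estimate $\Delta_jG_{k(j)}(h)$ by
applying Lemma \ref{lem:var} to an orthonormal basis of the range of
$\Delta_j$. Let $T$ be the sum over $j\le J$ of the inner products of the two
estimates. For $v\in\mathcal V_h$ and $l\le l_0$, estimate the coefficients of
$v_{[l]}$ on each half by sample means of $W\varphi(X)$. Let $T_{v,l}$ be the
inner product of the two estimates. We set $\Psi(h,\rho)=0$ if and only if
\[
T\le C_0^2\rho^2\qquad\text{and}\qquad
T_{v,l}\le C_0^2\theta_l^2\quad\text{for all }v\in\mathcal V_h,\ l\le l_0,
\]
where $C_0\ge1$ is chosen below. The analysis rests on two lemmas, in which
$P\in\Par(s_0,t_0)$ and $\Lambda\ge1$.

\begin{lemma}\label{lem:dev}
Let $\Omega_\Lambda$ be the event that
\[
\big|T-\|F\|^2\big|\le\tfrac12\|F\|^2+\Lambda^2\rho^2,\qquad
\big|T_{v,l}-\|v_{[l]}\|^2\big|\le\tfrac12\|v_{[l]}\|^2+\Lambda^2\theta_l^2
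\]
for all $v\in\mathcal V_h$ and $l\le l_0$. Then
$\Prob_P(\Omega_\Lambda^c)\le C\Lambda^{-2}$.
\end{lemma}

\begin{lemma}\label{lem:sig}
There is a constant $C_1$ such that the following hold for large $n$.
\begin{enumerate}[(a)]
\item Under the assumptions of (i), $\|F\|\le C_1\rho$ and
$\|v_{[l]}\|\le C_1\theta_l$ for all $v\in\mathcal V_h$ and all $l$.
\item If $\|F\|\le\Lambda\rho$ and $\|v_{[l]}\|\le\Lambda\theta_l$ for all
$v\in\mathcal V_h$ and $l\le l_0$, then $\|r\|\le C_1\Lambda\rho$.
\end{enumerate}
\end{lemma}

We first deduce Part 1. For (i), choose $\Lambda$ with
$C\Lambda^{-2}\le\alpha$, and set $C_0^2=\frac32C_1^2+\Lambda^2$. By Lemma
\ref{lem:sig}(a), the test accepts on $\Omega_\Lambda$.

For (ii), take instead $\Lambda=\|r\|/(3C_1\rho)$. If $\Lambda<C_0$, the claimed
bound is trivial for large $C$. Otherwise, acceptance on $\Omega_\Lambda$ would
give $\|F\|\le2\Lambda\rho$ and $\|v_{[l]}\|\le2\Lambda\theta_l$. Lemma
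\ref{lem:sig}(b) would then give $\|r\|\le\frac23\|r\|$, which is impossible. So
the test accepts with probability at most $C\Lambda^{-2}$, which is (ii).

\paragraph{Proof of Lemma \ref{lem:dev}.}
Put $\sigma_j=2^{k(j)d}/n^2$. By \eqref{eq:floor} and $q<2$,
\[
\sum_{j\le J}2^{jd/2}\sigma_j\lesssim\frac{2^{Jd/2}}{n}
+\frac1{n^2}\sum_{j\ge0}2^{d(j/2+l_*-(j-j_*)_+/q)}\lesssim\rho^2 .
\]
We add the standard deviations given by \eqref{eq:ip} and apply the
Cauchy--Schwarz inequality. This gives
\[
(\Var T)^{1/2}\lesssim\sum_{j\le J}\big(\sigma_j^{1/2}\|\Delta_jF\|
+2^{jd/2}\sigma_j\big)\lesssim\rho\|F\|+\rho^2 .
\]
By Chebyshev's inequality, the condition on $T$ fails with probability
$O(\Lambda^{-2})$.

Next put $\varsigma_l=2^{ld/2}/n$. By \eqref{eq:ip},
$\Var T_{v,l}\lesssim\varsigma_l\|v_{[l]}\|^2+\varsigma_l^2$. The logarithm of the
ratio $\varsigma_l/(\rho^22^{2ls_0})$ is affine in $l$. By \eqref{eq:floor}, the
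ratio is at most $2^{-l_0s_0d/t_0}$ at $l=0$ and at most $1$ at $l=l_0$. It is
therefore at most $2^{-4\iota(l_0-l)}$ in between, and so
$\varsigma_l/\theta_l^2\le2^{-2\iota(l_0-l)}$. The condition on $T_{v,l}$ thus
fails with probability $O(\Lambda^{-2}2^{-2\iota(l_0-l)})$. Summing over $v$ and
$l\le l_0$ proves the lemma. \qed

\paragraph{Proof of Lemma \ref{lem:sig}.}
(a) By \eqref{eq:third} and $s\le\bar s$,
\[
2^{-ls}\le\rho\,2^{ls_0}2^{(s+s_0)(l_*-l)}\le\theta_l .
\]
Also $\|u^h-u_1\|\lesssim\|r\|\le\rho\le\theta_l$. The energy bounds follow from
\eqref{eq:approx}. In view of \eqref{eq:F} and \eqref{eq:group}, it remains to
show that $\|\mathbf b\|\lesssim\rho$.

Suppose first that $t_0>2s_0$. By \eqref{eq:third},
$(J-j_*)_+\le(s-s_0)l_*/t_0+1$. Since $2s<2qs_0<qt_0$,
\[
2s\,k(J)\ge2sl_*-(s-s_0)l_*-2s=(s+s_0)l_*-2s .
\]
Hence $\|\mathbf b\|\lesssim2^{-2sk(J)}\lesssim\rho$.

Suppose next that $t_0\le2s_0$, so that $j_*=l_*$. The indices $j\le l_*$ share
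one value $k(j)\ge l_*$. Together they contribute
$O(2^{-2sl_*})=O(\rho)$ to $\|\mathbf b\|$. For $j>l_*$ we have
$j+k(j)\ge2l_*+(1-1/q)(j-l_*)$. As $q>1$, the last bound in \eqref{eq:bias} shows
that these indices also contribute $O(2^{-2sl_*})$.

(b) Put $\Lambda'=\Lambda+n^{-s_0/(2d)}\|r\|/\rho$. For
$v\in\{p_0,p_1,u_0,u_1\}$ and $l>(\log_2n)/d$,
\begin{equation}\label{eq:two}
\|v_{[l]}\|\lesssim\Lambda'\theta_l,\qquad \|v_{[l]}\|_\infty\lesssim2^{-ls_0}.
\end{equation}
For $l\le l_0$, the first bound follows from the hypothesis,
$\|u^h-u_1\|\lesssim\|r\|$ and \eqref{eq:theta}. For $l>l_0$, it follows from the
second bound and \eqref{eq:theta}. We claim that
\begin{equation}\label{eq:key}
|\langle\mathbf b,r\rangle|\lesssim\Lambda'\rho\|r\|+(\Lambda'\rho)^2 .
\end{equation}

By \eqref{eq:b} and \eqref{eq:orth}, the left side is bounded by a fixed number
of sums of the form
\[
\sum_{l\le l'}\int\big|v_{[l]}\,v'_{[l']}\,r_{l,l'}\big|,\qquad
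r_{l,l'}=\sum_{j\le J\wedge l':\ k(j)<l}\Delta_jr,
\]
with $v,v'\in\{p_0,p_1,u_0,u_1\}$. Only levels $l>(\log_2n)/d$ occur, and
$\|r_{l,l'}\|\le\|r\|$. We divide the pairs $(l,l')$ into three ranges. When
$l\le l_*$ we write $y=l_*-l$, so that $\theta_l=\rho2^{s_0l_*+\bar sy}$.

\emph{Range 1: $l>l_*$.} By \eqref{eq:two},
$\|v_{[l]}\|_4^2\le\|v_{[l]}\|\,\|v_{[l]}\|_\infty\lesssim\Lambda'\rho w_l$. By
H\"older's inequality, these pairs contribute at most
\[
C\Lambda'\rho\|r\|\Big(\sum_{l>l_*}w_l^{1/2}\Big)^2\lesssim\Lambda'\rho\|r\| .
\]

\emph{Range 2: $l\le l_*$ and $l'>l_*+qy$.} Bound the integral by
$\|v_{[l]}\|\,\|v'_{[l']}\|_\infty\|r\|$. The sum over $l'$ is at most
$C\Lambda'\rho\|r\|\,2^{-(qs_0-\bar s)y}$. This is summable in $l$ because
$qs_0>\bar s$.

\emph{Range 3: $l\le l_*$ and $l\le l'\le l_*+qy$.} The condition $k(j)<l$
forces $j>j_*+qy$. If $t_0\le2s_0$, then $j_*=l_*$, so $j>l'$ and $r_{l,l'}=0$.
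Otherwise $t_0j_*=2s_0l_*$, and $r\in H^{t_0}(2M)$ gives
\[
\|r_{l,l'}\|_\infty\lesssim2^{-2s_0l_*-qt_0y}.
\]
The sum of $\theta_{l'}$ over this range of $l'$ is $O(\rho2^{s_0(l_*+qy)})$.
Bound the integral by $\|v_{[l]}\|\,\|v'_{[l']}\|\,\|r_{l,l'}\|_\infty$. The sum
over $l'$ is then at most
\[
C(\Lambda'\rho)^2\,2^{-(qt_0-qs_0-\bar s)y}.
\]
This is summable in $l$ because $qt_0-qs_0>qs_0>\bar s$. We have proved
\eqref{eq:key}.

Finally, $\|r-\Pi_Jr\|\lesssim\rho$. By \eqref{eq:F}, \eqref{eq:group} and
\eqref{eq:key},
\[
\|r\|^2\lesssim\langle p_0p_1r,r\rangle
=\langle F+\mathbf e+\mathbf b,r\rangle+\langle p_0p_1r,r-\Pi_Jr\rangle
\lesssim\Lambda'\rho\|r\|+(\Lambda'\rho)^2 .
\]
Hence $\|r\|\lesssim\Lambda\rho+n^{-s_0/(2d)}\|r\|$. For large $n$ the last term
can be absorbed into the left side. \qed

\subsubsection{Proof of Part 2}\label{sec:lower}
Recode $(A,Y)$ as $(a,y)\in\{-1,1\}^2$, write $z=(x,a,y)$, and let $\nu$ be the
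uniform law of $z$. A function $f$ with $\|f\|_\infty=o(1)$ defines a law
proportional to $(1+f)\nu$. With probability tending to one, a Poisson process
of intensity $2n(1+f)\nu$ supplies $n$ independent observations from this law.
It therefore suffices to prove lower bounds for the Poisson process.

Partition $[0,1]^d$ into cubes of side $L$, called blocks, and take a finer
scale $\eta\le L$. Whenever we specify $L$, it is rounded up to the reciprocal
of an integer. Our priors choose $f$ independently on different blocks, so the
data on different blocks are independent.

For a prior on one block, let $\mathcal L$ be the mixture likelihood ratio with
respect to $f=0$, and let $M_m(z_1,\dots,z_m)=\E\prod_{i\le m}f(z_i)$. Call the
prior \emph{local} if $M_1=0$, and if $M_m=0$ whenever some $x_i$ is at distance
more than $C\eta$ from all the others. Put $N=n^2L^d\eta^d$.

\begin{lemma}\label{lem:mix}
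For two local priors on a block,
\[
\E_{f=0}(\mathcal L-\mathcal L')^2\le\sum_{m\ge2}(CN)^{m/2}\|M_m-M'_m\|_\infty^2 .
\]
\end{lemma}

The proof is in the appendix. To construct local priors, fix a nonzero smooth
$\Phi\ge0$ with compact support in $(0,1)^d$. Fix also a smooth compactly
supported $\psi$ with $\sum_{i\in\mathbb Z^d}\psi(x-i)^2=1$. For an amplitude
$\delta$, define on the block $[0,L]^d$
\[
\xi(x)=\sqrt\delta\,\Phi(x/L)\sum_i\xi_i\,\psi(x/\eta-i),\qquad
V(x)=\E\,\xi(x)^2=\delta\,\Phi(x/L)^2,
\]
and translate these definitions to the other blocks. The $\xi_i$ are i.i.d.,
bounded and symmetric. Their first $m_0$ moments are those of $N(0,1)$, where
$m_0\ge10D_3(s_0)$ is fixed. Gauss--Hermite quadrature provides such a law. Let
$\zeta$ be an independent copy of $\xi$, and let $\lambda,\lambda'$ be independent
random signs. Write $\Gamma_{ij}=\E\,\xi(x_i)\xi(x_j)$, which is linear in
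$\delta$.

After the blocks are joined, $\xi$ and $\zeta$ have $C^s$ norm
$O(\sqrt\delta\,\eta^{-s})$, and $V$ has $C^t$ norm $O(\delta L^{-t})$. In every
construction below, $g,\pi,\mu$ are smooth functions of
$\xi,\zeta,\sqrt V$, up to the normalization of $g$. The effect $\tau$ is a smooth
function of $V$ alone on each block. The laws therefore belong to $\Par(s,t)$
when $\delta\le c\eta^{2s}$ and $\delta\le cL^t$, with $c$ small. The second
condition is not needed when $\tau=0$. Implied constants below do not depend on
$c$.

\paragraph{The exponent $D_1$.}
On each block take
\begin{equation}\label{eq:plain}
f=\lambda yV(1+a)/2 .
\end{equation}
The nuisance functions are constant, so no condition on $\eta$ is needed, and
$\tau=\lambda V/2$. Take $L^{t_0}=n^{-1/D_1}$ and $\delta=cn^{-1/D_1}$. The
$\chi^2$ divergence from $f=0$ on one block is
$\cosh(2n\|f\|_{L^2(\nu)}^2)-1\lesssim(n\delta^2L^d)^2$. Its sum over the blocks
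is $O(c^4)$. For small $c$, no test can distinguish this prior from $f=0$ with
total error below $1-\alpha$, although $\|\tau\|\asymp\delta$.

\paragraph{The exponent $D_2$.}
Take
\begin{equation}\label{eq:conf}
1+f^1=(1+a\xi)\{1+\lambda y(\xi-aV)\}.
\end{equation}
Then $g=1$, $\pi=(1+\xi)/2$, $\mu=\{1+\lambda(\xi+V)\}/2$ and $\tau=-\lambda V$. As
in Robins et al.\ (2009) and Kennedy et al.\ (2024), correlated nuisance
functions cancel the effect: $\E(f^1\mid\lambda)=0$. Since $\xi$ has range of
dependence $O(\eta)$, the prior is local, whether $\lambda$ is fixed or random.
By Lemma \ref{lem:mix}, when $\delta^2N$ is small,
\begin{equation}\label{eq:one}
\E_{f=0}(\mathcal L-1)^2\lesssim\delta^2N .
\end{equation}
Take $L=1$, $\eta^{2s_0}=n^{-1/D_2}$ and $\delta=cn^{-1/D_2}$. Then
$\delta^2N=c^2$ and $\|\tau\|\asymp\delta$. Together with the previous case, this
proves the lower bound $\urho_n$ for all parameter values.

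\paragraph{The exponent $D_3(s)$.}
We may now assume that $D_3(s)>D_1\vee D_2$ and that \eqref{eq:exc} fails. Set
\[
\rho=n^{-1/D_3(s)},\quad \eta=\rho^{1/(s+s_0)},\quad L=\eta^{2s_0/t_*},\quad
\delta=c\eta^{2s_0},\quad \gamma=\eta^{2(s-s_0)} .
\]
Then
\begin{equation}\label{eq:scales}
\gamma\delta=c\eta^{2s},\qquad \gamma\delta^2=c^2\rho^2,\qquad
N\asymp\rho^{-2}L^{d/2}.
\end{equation}
The inequality $D_3(s)>D_1$ implies $s_0<d/4$. The inequality $D_3(s)>D_2$
implies $s-s_0<2s_0^2/t_*$. Hence $2(s-s_0)<ds_0/t_*$, so
$\gamma\gtrsim L^{d/2}$. It follows that $\delta^2N\lesssim c^2$ and
$\gamma L^{-d}\to\infty$.

We use two local priors: $f^0$, with $\tau=0$, and $f^1$, with $\tau$ of order
$V$. Under $H_0$, each block receives $f^0$ at amplitude $\gamma\delta$ with
probability $1/2$, and $f=0$ otherwise. Under $H_1$, it receives $f^1$ at
amplitude $\delta$ with probability $\gamma/2$, and $f=0$ otherwise. The laws lie
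in $\Par(s,t_0)$ and $\Par(s_0,t_0)$ respectively. By the law of large numbers,
$\|\tau\|^2\gtrsim\gamma\delta^2=c^2\rho^2$ under $H_1$ with probability tending
to one.

The null likelihood ratio on a block is at least $1/2$. So the $\chi^2$
divergence between the two mixtures on a block is at most twice the bound of
Lemma \ref{lem:mix}. The $m$th moments differ by at most
$\gamma(C\delta)^{m/2}$. By \eqref{eq:scales}, the terms with $m\ge4$, summed over
all blocks, are at most
\begin{equation}\label{eq:four}
CL^{-d}\gamma^2\delta^4N^2\lesssim c^4 .
\end{equation}
It remains to choose $f^0$ and $f^1$ so that the terms with $m=2,3$ contribute
$O(c^4)+o(1)$. The full $\chi^2$ divergence is then at most
$\exp(Cc^4+o(1))-1$, and Part 2 follows by taking $c$ small. Matching three
moments is also the basis of the discrete lower bounds of Canonne,
Diakonikolas, Kane and Stewart (2018). Since $s<2s_0$ by \eqref{eq:2s0}, the
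following cases are exhaustive.

\emph{Case 1: $t_0\ge d/4$.} Take $f^1$ from \eqref{eq:conf}, and
$1+f^0=(1+a\xi)(1+y\zeta)$. At amplitude $\delta$, symmetry of $\lambda,\xi,\zeta$
shows that both priors have
\[
M_2=(a_1a_2+y_1y_2)\Gamma_{12}+O(\delta^2),\qquad M_3=O(\delta^2).
\]
The leading term is linear in $\delta$. The second and third moments under the
two hypotheses therefore differ by $O(\gamma\delta^2)$. Moreover,
$N\asymp\eta^{ds_0/t_*-2(s+s_0)}\ge1$ because $t_*\ge d/4$. Both terms are thus
bounded by \eqref{eq:four}.

\emph{Case 2: $t_0\le2s_0$.} Here $L\asymp\eta$, so every centered prior is
local. Let $f^1=\sqrt V(\lambda a+\lambda'y)$, for which
$\tau=-\lambda\lambda'V/(1-V)$. Let $f^0$ equal $\sqrt{2V}\lambda a$ or
$\sqrt{2V}\lambda y$, each with probability $1/2$. Both priors have
\[
M_2=(a_1a_2+y_1y_2)\sqrt{V(x_1)V(x_2)},\qquad M_3=0 .
\]
Since $M_2$ is linear in $\delta$, the terms with $m=2,3$ vanish.

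\emph{Case 3: $s=s_0$.} Here $\gamma=1$, and we also perturb the design. On each
block draw $\omega$ uniformly from $[-1,1]$ and put $c_\pm=\sqrt{1\pm\omega}$. With
$p=\exp(c_+a\xi+c_-\zeta-V)$, let
\[
1+f^1=p\,\{1+\lambda y\,c_-(\xi-c_+aV)\},\qquad
1+f^0=p\,\{1+\lambda y\,c_+(\zeta-c_-V)\}.
\]
The effects are $-\lambda c_+c_-V$ and $0$ respectively.

We first calculate the moments as if $\xi$ and $\zeta$ were Gaussian. For points
$z_1,\dots,z_m$, put
\[
U=\sum_{i<j}a_ia_j\Gamma_{ij},\qquad U'=\sum_{i<j}\Gamma_{ij}.
\]
Given $\omega$, the product $\prod_ip(z_i)$ has mean $e^{U+U'+\omega(U-U')}$.
Tilting the law by this product leaves the covariances unchanged. Under the
tilt, $\xi(x_i)-c_+a_iV(x_i)$ has mean $c_+\sum_{j\ne i}a_j\Gamma_{ij}$, and
$\zeta(x_i)-c_-V(x_i)$ has mean $c_-\sum_{j\ne i}\Gamma_{ij}$. Taking $m=1$ shows
that $f^0$ and $f^1$ are centered given $(\omega,\lambda)$.

Now take $m=3$ and expand $\E\prod_i(1+f(z_i))$ in $y_1,y_2,y_3$. The constant
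terms agree under the two priors. The odd terms vanish on averaging over
$\lambda$. We have the identity
\[
(a_2\Gamma_{12}+a_3\Gamma_{13})(a_1\Gamma_{12}+a_3\Gamma_{23})
=\Gamma_{12}U+\Gamma_{13}\Gamma_{23}.
\]
So, given $\omega$, the coefficient of $y_1y_2$ is $e^{U+U'+\omega(U-U')}$ times
\begin{align*}
&(1-\omega)\Gamma_{12}+(1-\omega^2)(\Gamma_{12}U+\Gamma_{13}\Gamma_{23})
&&\text{for }f^1,\\
&(1+\omega)\Gamma_{12}+(1-\omega^2)(\Gamma_{12}U'+\Gamma_{13}\Gamma_{23})
&&\text{for }f^0 .
\end{align*}
The difference of the two coefficients is
\[
\Gamma_{12}\,e^{U+U'}\,\frac{d}{d\omega}\Big\{(1-\omega^2)e^{\omega(U-U')}\Big\},
\]
which integrates to zero over $[-1,1]$. The other pairs follow by symmetry,
and the case $m=2$ follows by setting $\Gamma_{13}=\Gamma_{23}=0$. For Gaussian
coefficients, then, the first three moments agree exactly.

We return to the bounded coefficients. Each expectation above is that of a
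polynomial times an exponential in a bounded number of coefficients, each
multiplied by $O(\sqrt\delta)$. By Taylor expansion to order $m_0$, it differs
from its Gaussian value by $O(\delta^{m_0/2})=O(n^{-5})$. Subtract from $f^0$ and
$f^1$ their conditional means given $(\omega,\lambda)$. This changes the laws of
the Poisson processes by $O(n^{-4})$ in total variation, and it makes the priors
local. Their second and third moments still differ by $O(n^{-5})$. Since
$N\le n^2L^d$, these terms contribute $o(1)$ after summing over the blocks. \qed

\subsection{Proofs of Theorem \ref{thm:conf} and Corollary \ref{cor:range}}
\paragraph{Upper bound.}
Compute the estimator $\hat\tau$ of Theorem \ref{thm:est} from one half of the
sample, and the tests of Theorem \ref{thm:test} from the other, both at level
$\alpha/2$. Halving $n$ changes the rates only by constants, so we keep the same
notation. Let $\hat\rho$ be the smallest
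$\rho\in\{2^i\urho_n:i=0,1,\dots\}\cap(0,1]$ with $\Psi(\hat\tau,\rho)=0$. Set
$\hat\rho=1$ if there is none. For a constant $C_2\ge2M$, define
\[
C_n=\{h:\|h-\hat\tau\|\le C_2\hat\rho\}.
\]
Condition on $\hat\tau$ and put $r=\tau-\hat\tau$, so that $\|r\|\le2M$. Coverage
can fail only if some $\rho<\|r\|/C_2$ in the grid is accepted. By (ii), this
has probability at most
\[
\sum_{\rho<\|r\|/C_2}C\rho^2/\|r\|^2\le2C/C_2^2,
\]
which is at most $\alpha$ for large $C_2$. Because the sum is geometric, the
search over $\rho$ costs no logarithm.

Now let $P\in\Par(s,t)$. With probability at least $1-\alpha/2$ we have
$\|r\|\le C\eps_n(s,t)$. On this event, (i) shows that the first grid point
above $C\eps_n(s,t)\vee\rho_n(s)$ is accepted with probability at least
$1-\alpha/2$. This gives the bound on the diameter.

\paragraph{Lower bound.}
Suppose that an honest set has diameter at most $R$ with probability at least
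$1-\alpha$, uniformly over $\Par(s,t)$. The null hypothesis in \eqref{eq:H} is
contained in $\Par(s,t)$. Accept it when $0\in C_n$ and $\diam C_n\le R$. If
$R<c\rho_n^-(s)$, the two errors are at most $2\alpha$ and $\alpha$. Since
$3\alpha<1$, this contradicts Part 2 of Theorem \ref{thm:test} for small $c$.

Next consider the finite family of effects constructed in Section
\ref{sec:fano}. If $R$ is smaller than their separation, then $C_n$ identifies
the true member with probability at least $1-2\alpha$. That section shows this
to be impossible at a separation of order $\eps_n(s,t)$. \qed

\paragraph{Proof of the corollary.}
Part 1 is immediate from Theorem \ref{thm:conf}.

For part 2, condition \eqref{eq:exc} fails at $s=s_0$, and
\[
D(s_0)=\max\Big\{2+\frac d{2t_0},\ 1+\frac d{4s_0}+\frac d{4t_*}\Big\}.
\]
The function $E(s_0,\cdot)$ is continuous and strictly decreasing. We have
$E(s_0,2t_0)\ge D(s_0)$, with equality if $t_0\ge2s_0$. If $t_0<2s_0$, then
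\[
D(s_0)\ge\tfrac13D_1+\tfrac23D_3(s_0)=\frac43+\frac d{6t_0}+\frac d{4s_0}.
\]
Together with $D_1>2+d/(3t_0)$, this gives $E(s_0,3t_0)<D(s_0)$. When
$t_0=4s_0/3$ we have $D(s_0)=D_1$, and solving for $\bar t$ gives the stated
value.

For part 3, the condition $E(s,t_0)\ge D_2$ is necessary because
$\rho_n^-(s)\ge\urho_n$. It is also sufficient, since $E(s,t_0)>D_1$ and
\[
D_3(s)\le\frac{sE(s,t_0)+s_0D_2}{s+s_0}.
\]
Writing out $E(s,t_0)\ge D_2$ gives the two inequalities in the statement. If
the first fails, then $s_0<t_0/4$, so the second fails for large $s$. \qed

\subsection{Proof of Theorem \ref{thm:est}}
\subsubsection{Proof of Part 1}
\paragraph{Estimators for known smoothness.}
These use the first half of the sample. For $\beta=(s,t)\in\Theta$, write
$\eps=\eps_n(\beta)$ and put
\[
j=\Big\lceil\frac{\log_2(1/\eps)}t\Big\rceil,\qquad
k=\Big\lceil\max\Big\{\frac{\log_2n}d,\ \frac{\log_2(1/\eps)}{2s}\Big\}\Big\rceil .
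\]
By the definition of $E$, we have $2^{(j+k)d}/n^2\lesssim\eps^2$, and $j\le k$ for
large $n$. Let $\mathcal H$ be the set of functions in the range of $\Pi_j$
bounded by a constant, chosen so that $\Pi_j\tau\in\mathcal H$. Let $\hat G(h)$
be the estimator of $\Pi_jG_k(h)$ given by Lemma \ref{lem:var}. Let $\tilde h$
minimize $\|\hat G(h)\|$ over $\mathcal H$.

Put $Z=\sup_{h\in\mathcal H}\|\hat G(h)-\Pi_jG_k(h)\|$. Fix a basis of the
polynomials of degree at most $2S$. Let $\phi_m$ be the function obtained by
placing a rescaled copy of the $m$th basis element on every cube of level $j$.
On each cube, any $h\in\mathcal H$ is a combination of the $\phi_m$ with bounded
coefficients. The estimator is affine and local in $h$, so
\[
\E Z^2\lesssim\sum_{h\in\{0,\phi_1,\phi_2,\dots\}}\E\|\hat G(h)-\Pi_jG_k(h)\|^2
\lesssim2^{(j+k)d}/n^2\lesssim\eps^2 .
\]
Let $P\in\Par(\beta)$. By \eqref{eq:G} and \eqref{eq:bias},
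\[
\|\Pi_jG_k(\tilde h)\|\le\|\Pi_jG_k(\Pi_j\tau)\|+2Z\lesssim\eps+Z .
\]
For $r=\tau-\tilde h$ we have $\|r-\Pi_jr\|\lesssim\eps$. Therefore
\[
\|r\|^2\lesssim\langle p_0p_1r,\Pi_jr\rangle+C\eps\|r\|
\lesssim\big(\eps+Z+n^{-s/d}\|r\|\big)\|r\| ,
\]
and so $\|r\|\lesssim\eps+Z$ for large $n$. Let $h_\beta$ be the $L^2$ projection
of $\tilde h$ onto the closed convex set $H^t(M)$. By Markov's inequality there
is a constant $C_3\ge1$, uniform over $\Theta$, such that
\begin{equation}\label{eq:pilot}
\sup_{P\in\Par(\beta)}\Prob_P\big(\|h_\beta-\tau\|>C_3\eps_n(\beta)\big)\le\alpha/2 .
\end{equation}

\paragraph{Testing is faster than estimation.}
Write $D(s;s_0',t_0')$ for the exponent $D(s)$ with $(s_0,t_0)$ replaced by
$(s_0',t_0')$. There is $c_1>0$ such that, for all $\beta=(s,t)$ and
$\beta'=(s',t')$ in $\Theta$ with $s\ge s'$,
\begin{equation}\label{eq:slack}
D(s;s',t\wedge t')\le\max\{E(\beta),E(\beta')\}-2c_1 .
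\end{equation}
For the first two exponents in \eqref{eq:D}, the gap is at least $d/(2t_1)$. For
the third, use
\[
\frac{sE(\beta)+s'E(\beta')}{s+s'}\ge1+\frac{d\,(1+s/t+s'/t')}{2(s+s')},\qquad
\frac st+\frac{s'}{t'}\ge\frac{s'}{t\wedge t'}+\frac{s_0}{t_1}.
\]
By uniform continuity, we can round $(s',t\wedge t')$ down to a point
$(s_0',t_0')$ of a fixed finite subset of $\Theta$ and keep a gap of $c_1$ in
\eqref{eq:slack}. Theorem \ref{thm:test} is then needed for only finitely many
largest models, so its constants are uniform.

\paragraph{Selection.}
We use pairwise comparisons in the spirit of Lepski (1991) and Birg\'e (2006).
Take a grid in $\Theta$ of mesh $1/\log n$ that contains $(s_0,t_0)$. For two
grid points, labelled so that $s\ge s'$, put
$\rho=C_3\max\{\eps_n(\beta),\eps_n(\beta')\}$. Compare them only if
$\|h_\beta-h_{\beta'}\|>C_4\rho$, where $C_4$ is a large constant.

To make a comparison, divide the second half of the sample into
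$\lceil\log n\rceil$ equal groups. On each group run $\Psi(h_\beta,\rho)$ at level
$1/4$, with largest model $\Par(s_0',t_0')$. Declare $\beta$ the winner if a
majority accept, and $\beta'$ otherwise. The gap $c_1$ ensures that, for large
$n$, $\rho$ exceeds the separation rate at $s$ for this reduced sample size. Let
$\hat\beta$ minimize $\eps_n$ among the grid points that lose no comparison,
choosing arbitrarily if there are none. Put $\hat\tau=h_{\hat\beta}$.

Round the true smoothness down to a grid point $\beta^*$. Then
$P\in\Par(\beta^*)$, and the rate changes by a bounded factor. Condition on the
first half of the sample, and suppose that
$\|h_{\beta^*}-\tau\|\le C_3\eps_n(\beta^*)$. Consider a comparison involving
$\beta^*$.
\begin{itemize}
\item If $h_{\beta^*}$ is the function tested, then by (i) each group accepts
with probability at least $3/4$.
\item Otherwise, the function tested is at distance at least $(C_4-1)\rho$ from
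$\tau$. By (ii), each group rejects with probability at least $3/4$ when $C_4$ is
large.
\end{itemize}
By Hoeffding's inequality, $\beta^*$ loses a given comparison with probability
at most $n^{-1/8}$. It takes part in $O(\log^2n)$ comparisons, so with
probability tending to one it loses none.

In that case $\eps_n(\hat\beta)\le\eps_n(\beta^*)$. Also $\hat\beta$ and $\beta^*$
were not compared, since neither lost. Hence
$\|\hat\tau-h_{\beta^*}\|\le C_3C_4\eps_n(\beta^*)$. Together with
\eqref{eq:pilot}, this proves Part 1. \qed

\subsubsection{Proof of Part 2}\label{sec:fano}
We use the blocks of Section \ref{sec:lower} with $\eps=\eps_n(s,t)$,
$L=\eps^{1/t}$, $\delta=c\eps$ and $\lambda=1$.

If $E(s,t)=2+d/t$, use the perturbation \eqref{eq:plain}. Its $\chi^2$
divergence from $f=0$ on a block is $O(n\delta^2L^d)=O(c^2)$. Otherwise $t>2s$,
and we use \eqref{eq:conf} with $\eta=\eps^{1/(2s)}\le L$. By \eqref{eq:one}, the
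divergence is $O(\delta^2N)=O(c^2)$.

Switch the blocks on or off according to a binary word. The word determines
$\tau$, and all the laws lie in $\Par(s,t)$. The Varshamov--Gilbert lemma
(Tsybakov, 2009, Lemma 2.9) gives at least $2^{L^{-d}/8}$ words at mutual
Hamming distance at least $L^{-d}/8$. The corresponding effects are separated
by a constant multiple of $\delta$. Each mixture has Kullback--Leibler
divergence $O(c^2L^{-d})$ from the law with $f=0$. By Fano's inequality, no
procedure identifies a uniformly chosen word with probability more than
$Cc^2+o(1)$. Taking $c$ small proves Part 2. \qed

\appendix
\section{Technical Lemmas}
\subsection{Proof of Lemma \ref{lem:var}}
Let $K_k(x,x')$ be the kernel of $K_k$, and put
\[
R(x,x')=\{\varphi(x)+\varphi(x')\}K_k(x,x')-\int\varphi(z)K_k(z,x)K_k(z,x')\,dz .
\]
Then $\langle B_k(u,p),\varphi\rangle=\iint R(x,x')u(x)p(x')\,dx\,dx'$. Let $W$ and
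$W'$ be the observables for $u$ and $p$ listed in Section \ref{sec:model}.
Average $W_iW'_{i'}R(X_i,X_{i'})$ over $i$ and $i'$ in two disjoint subsamples,
each of size proportional to $n$. This average is unbiased.

The kernel $R$ vanishes unless $x$ and $x'$ lie in the same cube $I$ of level
$k$. In that case
\[
|R(x,x')|\lesssim2^{kd}\Big(|\varphi(x)|+|\varphi(x')|+2^{kd}\int_I|\varphi|\Big).
\]
Hence $\iint R^2\lesssim2^{kd}\|\varphi\|^2$ and
$\int(\int|R|\,dx')^2dx\lesssim\|\varphi\|^2$. Since $g$, $W$ and $W'$ are bounded,
Hoeffding's decomposition bounds the variance by
$C(n^{-1}+2^{kd}n^{-2})\|\varphi\|^2$.

Apply this to the two terms of $G_k(h)$ and use $2^{kd}\ge n$. The function $h$
enters only through $W=A(Y-h(X))$, so the estimator is affine in $h$. If
$\varphi$ is supported on a cube of level at most $k$, then $R$ vanishes unless
both of its arguments lie in that cube. \qed

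\subsection{Proof of Lemma \ref{lem:mix}}
For fixed $f$ and $f'$, the Poisson likelihood ratios satisfy
$\E_{f=0}\,\mathcal L_f\mathcal L_{f'}=\exp(2n\int ff'\,d\nu)$. Expanding the
exponential and integrating over the priors gives
\[
\E_{f=0}(\mathcal L-\mathcal L')^2
=\sum_{m\ge1}\frac{(2n)^m}{m!}\,\|M_m-M_m'\|^2_{L^2(\nu^m)} .
\]
The term with $m=1$ vanishes. For $m\ge2$, join two of the points
$x_1,\dots,x_m$ when they are within distance $C\eta$. By locality, $M_m-M'_m$
vanishes unless this graph has no isolated vertex. In such a graph, colour a
spanning forest with two colours. The smaller colour class has $b\le m/2$
points, and every other point is adjacent to one of them.

The volume of these configurations within a block is therefore at most
\[
\sum_{b\le m/2}\binom mb L^{db}(Cm\eta^d)^{m-b}\le(C'm)^m(L\eta)^{dm/2},
\]
where we used $\eta\le L$. The lemma follows from $m^m/m!\le e^m$. \qed

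\end{document}
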